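\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\re}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Entrywise splitting methods that converge for all positive definite
systems need linearly many stages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Novati, Tagliaferro and Zennaro (2024) introduced a class of iterative methods in
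which a mask distributes the entries of the Jacobi iteration matrix among $d$
consecutive stages. Masks with few stages are suited to parallel computation,
whereas the Gauss-Seidel masks converge for every symmetric positive definite
matrix. We prove that these two properties are incompatible. A fixed mask which,
without relaxation, converges for all symmetric positive definite matrices of
order $n$ has at least $c_0n$ stages, where $c_0>0$ is an absolute constant. The
order is optimal, since $\lceil n/2\rceil$ stages suffice. The bound holds for the
chains of data dependencies of the method, so overlapping successive iterations
does not avoid it. Every mask that violates it diverges on a positive definite
matrix which differs from the identity only in a principal submatrix of order at
most $40$, taken from one finite list. The constant $c_0$ comes from Ramsey's
theorem and is very small. We also give the explicit bound $d\ge\sqrt{n-1}/e$.
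\end{abstract}

\section{Introduction}\label{s:intro}

Let us consider a linear system
\[
Ax=b,\qquad A\in\re^{n\times n},\quad n\ge2,
\]
whose matrix is symmetric positive definite (SPD). The two classical iterations
have opposite merits on such a system. The \emph{Jacobi method} uses all the
entries of $A$ simultaneously, but it may diverge. The \emph{Gauss-Seidel method}
always converges (see Reich \cite{R} and Ostrowski \cite{O}), but for a dense
matrix each of its iterations is a chain of $n$ dependent steps. The hybrid schemes
of parallel multigrid codes shorten this chain, and then use damping or a modified
diagonal to guarantee convergence (see Yang \cite{Y} and Baker et
al.~\cite{BFKY}).

Novati, Tagliaferro and Zennaro \cite{NTZ} placed the Jacobi method, the forward,
backward and symmetric Gauss-Seidel methods and the parallel methods of Ahmadi et
al.~\cite{AMKS} in one large class. A \emph{mask} is a tuple
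$\cM=\{M_1,\dots,M_d\}$ of $0$-$1$ matrices whose sum has all entries equal to $1$.
Masks commute with diagonal scalings, so we assume throughout that $A$ has unit
diagonal. Let $B_J=(b_{ij})=I-A$ and let $B_p=M_p\circ B_J$ be the Hadamard product.
One iteration consists of the $d$ \emph{stages}
\begin{equation}\label{scheme}
x_p^{(m+1)}=\sum_{q<p}B_qx_q^{(m+1)}+\sum_{q\ge p}B_qx_q^{(m)}+b,
\qquad p=1,\dots,d.
\end{equation}
Its iteration matrix is $\cB=(I-\mathcal L)^{-1}\mathcal U$, of order $dn$. The
block $(p,q)$ of $\mathcal L$ is $B_q$ for $q<p$, that of $\mathcal U$ is $B_q$ for
$q\ge p$, and the other blocks vanish. Whatever the mask, each entry of $B_J$ is
multiplied once per iteration.

In \cite{NTZ} convergence is proved when $A$ is strictly diagonally dominant, and
when $B_J\ge O$ and $\rho(B_J)<1$. Methods with two or four stages are put forward
as alternatives to Gauss-Seidel for parallel computers. The SPD case is not treated.
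We ask whether some mask with few stages keeps the guarantee that Gauss-Seidel has
in that case.

\begin{definition}
A mask is \emph{unconditionally convergent} if $\rho(\cB)<1$ for every SPD
matrix $A$ of order $n$.
\end{definition}

For masks made of whole rows the answer is immediate, since three rows in one stage
reproduce the Jacobi method on a $3\times3$ submatrix. A general mask, however, may
scatter every row and every column over all the stages. An unknown is then
recomputed many times from data of different ages, and belongs to no particular
stage.

Moreover, the number of stages can overstate how sequential a method is, because
successive iterations can sometimes be overlapped (see Adams and Jordan \cite{AJ}).
We therefore use a finer measure. For $i\ne j$ let $t(i,j)$ be the stage $p$ with
$(M_p)_{ji}=1$. At this stage the $i$-th component is multiplied by $b_{ji}$ and the
result is passed to the $j$-th equation. We call it \emph{the product $i\to j$}.
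With $[\,\cdot\,]$ denoting the indicator of a statement, set
\[
\theta_j(i,k):=[\,t(i,j)\ge t(j,k)\,],\qquad i,k\ne j .
\]
By \eqref{scheme}, the product $j\to k$ of iteration $m$ uses the product $i\to j$ of
iteration $m-\theta_j(i,k)$.

\begin{definition}\label{d:depth}
A \emph{closed walk} is a cyclic sequence $\gamma=(i_1,\dots,i_\ell)$ of indices in
which consecutive terms are different. Its \emph{length}, \emph{lag} and
\emph{weight} are
\[
|\gamma|:=\ell,\qquad w(\gamma):=\sum_h\theta_{i_h}(i_{h-1},i_{h+1}),\qquad
b(\gamma):=\prod_h b_{i_{h+1}i_h}.
\]
The \emph{depth} of the mask is $\dep(\cM):=\sup_\gamma|\gamma|/w(\gamma)$.
\end{definition}

Stage numbers cannot increase all the way round a closed walk, so $w(\gamma)\ge1$.
The walk splits into $w(\gamma)$ runs of increasing stage numbers, whence
$1\le\dep(\cM)\le d$. Repeating $\gamma$ gives a chain of products, each using the
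preceding one, which grows by $|\gamma|$ terms every $w(\gamma)$ iterations. Thus
the depth is a lower bound for the number of parallel steps per iteration, however
the products in \eqref{scheme} are scheduled. It is the critical cycle ratio of
Reiter \cite{Re}. Our main result is the following.

\begin{theorem}\label{t:main}
There exist absolute constants $c_0,\delta>0$ and a finite set $\mathcal F$ of SPD
matrices, of order at most $40$ and with unit diagonal, such that the following
hold for every $n\ge2$.
\begin{itemize}
\item[{\rm(a)}] If $\dep(\cM)<c_0n$, then $\rho(\cB)\ge1+\delta$ for some matrix $A$
obtained from the identity by replacing a principal submatrix with a member of
$\mathcal F$. In particular, every unconditionally convergent mask satisfies
$d\ge\dep(\cM)\ge c_0n$.
\item[{\rm(b)}] There is an unconditionally convergent mask with
$d=\lceil n/2\rceil$.
\end{itemize}
\end{theorem}

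Part (b) is a classical energy argument, and the new statement is (a). Note that the
matrices in (a) have uniformly bounded condition numbers. The theorem concerns the
scheme \eqref{scheme} as it stands, with no relaxation parameter and with a mask
that does not depend on the values of the entries.

We know of no earlier lower bound of this kind for general masks. Chazan and
Miranker \cite{CM} fix the matrix and require convergence for all asynchronous
schedules, which leads to the condition $\rho(|B_J|)<1$. Here the two quantifiers
are exchanged. Avron, Druinsky and Gupta \cite{ADG} and Carson and Ma \cite{CaM}
give sufficient conditions for randomized asynchronous methods on SPD systems.
Andreica, Popescu and T\^{\i}r\c{s}a \cite{APT} shorten the parallel time of dense
Gauss-Seidel by precomputing new coefficients, which takes the method outside the
class \eqref{scheme}.

Here is the plan of the paper.

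Section~\ref{s:spectrum} gives two descriptions of the spectrum of $\cB$, and
Section~\ref{s:local} derives two necessary conditions for convergence from them.

Section~\ref{s:hasty} contains the main structural result: relative to any three
unknowns, only boundedly many others can pass on a value that is out of date.

In Section~\ref{s:spd} we show that a mask of small depth violates this
restriction, prove Theorem~\ref{t:main} and apply it to sparse matrices.

Section~\ref{s:nonpos} gives a weaker bound with an explicit constant, and
Section~\ref{s:concl} lists some open questions.

\section{The spectrum of a splitting method}\label{s:spectrum}

Let $K_0$ and $K_1$ be the matrices indexed by the ordered pairs of distinct indices
whose only possibly nonzero entries are
\[
(K_0)_{(j,k),(i,j)}=b_{kj}\bigl(1-\theta_j(i,k)\bigr),\qquad
(K_1)_{(j,k),(i,j)}=b_{kj}\,\theta_j(i,k).
\]
Ordering the pairs by their stages shows that $K_0$ is nilpotent.

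\begin{lemma}\label{l:walks}
The matrices $\cB$ and $(I-K_0)^{-1}K_1$ have the same nonzero eigenvalues, with the
same multiplicities. Consequently,
\begin{equation}\label{trace}
\tr\cB=\sum_{w(\gamma)=1}b(\gamma),
\end{equation}
and $\rho(\cB)\le1$ implies $|\tr\cB|\le\rank K_1$.
\end{lemma}

\begin{proof}
Let $V$ have the entry $z^{[t(i,j)\ge p]}$ in row $(p,j)$ and column $(i,j)$, let $W$
have the entry $b_{ji}$ in row $(i,j)$ and column $(t(i,j),i)$, and let their other
entries vanish. Here $(p,j)$ stands for component $j$ of block $p$. Then
$VW=\mathcal L+z\mathcal U$ and $WV=K_0+zK_1$. Hence
\[
\det(I-z\cB)=\det(I-VW)=\det(I-WV)=\det\bigl(I-z(I-K_0)^{-1}K_1\bigr).
\]
Finally, $\tr(K_0^{\ell-1}K_1)$ is the total weight of the closed walks of length
$\ell$ and lag $1$.
\end{proof}

\begin{remark}\label{r:restrict}
A zero entry of $B_J$ gives a zero row of $K_0+zK_1$, and the corresponding pair can
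be deleted. So it does not matter whether vanishing $B_p$ are discarded, as they are
in \cite{NTZ}. If $A$ agrees with $I$ outside the principal submatrix indexed by a
set $S$, the nonzero eigenvalues of $\cB$ depend only on this submatrix and on the
numbers $\theta_j(i,k)$ with $i,j,k\in S$. In that case we ignore the indices
outside $S$.
\end{remark}

The second description reverses the recursion for eigenvectors found in
\cite[Section~3.1]{NTZ}. Put
\[
u:=1-z,\qquad \Pi(u):=(I+uB_d)\cdots(I+uB_1).
\]

\begin{lemma}\label{l:product}
If $z\ne0,1$ and $\det(I-z\Pi(u))=0$, then $1/z$ is an eigenvalue of $\cB$.
\end{lemma}

\begin{proof}
Take $y_1\neq0$ with $z\Pi(u)y_1=y_1$ and set $y_{p+1}=(I+uB_p)y_p$. Then
$y_p=y_1+u\sum_{q<p}B_qy_q$. For $p=d+1$ this gives $y_1=z\sum_qB_qy_q$. Therefore
$y_p=\sum_{q<p}B_qy_q+z\sum_{q\ge p}B_qy_q$ for $p=1,\dots,d$, which means that
$y=z\cB y$.
\end{proof}

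\section{Two necessary conditions for convergence}\label{s:local}

Only a small part of unconditional convergence will be used.

\begin{definition}
A mask is \emph{locally stable} if $\rho(\cB)\le1$ for every symmetric positive
semidefinite $A$ with unit diagonal that agrees with $I$ outside a principal
submatrix of order at most $40$.
\end{definition}

By continuity of the spectral radius, an unconditionally convergent mask is locally
stable.

\subsection{Tied pairs}

We say that $i$ and $j$ are \emph{tied} if $t(i,j)=t(j,i)$. For an untied pair,
\begin{equation}\label{untied}
\theta_j(i,i)+\theta_i(j,j)=1 .
\end{equation}

\begin{lemma}\label{l:ties}
A locally stable mask has no three mutually tied indices.
\end{lemma}

\begin{proof}
Suppose that $1,2,3$ are mutually tied and take $A=\one\one^T$ on these indices,
where $\one$ is the vector of ones. By Lemma~\ref{l:product} it suffices to find a
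zero of $\det(I-z\Pi(u))$ with $0<|z|<1$. This determinant is invariant under cyclic
shifts of the factors of $\Pi$. Up to relabelling there are three cases.

If the three pairs share one stage, then $(I-z\Pi(u))\one=u(1+2z)\one$, and
$z=-1/2$ is a zero.

If $t(1,2)\ne t(1,3)=t(2,3)$, the vectors $(\xi,\xi,\eta)^T$ form an invariant
subspace. On it we may take
\[
\Pi(u)=\begin{bmatrix}1&-u\\-2u&1\end{bmatrix}
\begin{bmatrix}z&0\\0&1\end{bmatrix},\qquad
\det(I-z\Pi(u))=u^3(1+2z+2z^2).
\]
The last factor has zeros of modulus $1/\sqrt2$.

If $t(1,2)<t(2,3)<t(1,3)$, then
\[
\Pi(2)=\begin{bmatrix}-7&2&-2\\-2&1&-2\\2&2&1\end{bmatrix}.
\]
The determinant equals $-32$ at $z=-1$ and $1$ at $z=0$, so it vanishes in between.
\end{proof}

Ties can nevertheless be numerous, as the following standard hybrid method shows.

\begin{example}
Divide the indices into two halves. Run the symmetric Gauss-Seidel mask of
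\cite[Section~6.3]{NTZ} on both halves at once, and put all entries joining the
halves into a last stage. About $n^2/4$ pairs are then tied. The error of $x_d^{(m)}$
is propagated by $S_1+S_2-I$, where $S_h$ is the error operator of a symmetric sweep
over the $h$-th half. Each $S_h$ is self-adjoint in the $A$-inner product and has
its spectrum in $[0,1]$. The equalities $S_1y=S_2y=y$ force $Ay=0$, and
$S_1y=S_2y=0$ forces $y$ to vanish on both halves. So the mask is unconditionally
convergent.
\end{example}

\subsection{Eigenvalues close to one}

For $v\in\re^n$ define $Q_j(v):=\sum_{i,k\ne j}\theta_j(i,k)v_iv_k$.

\begin{lemma}\label{l:slow}
Let the mask be locally stable, let $|S|\le40$, and let $v$ be supported in $S$ with
$\sum_iv_i=0$. Then $\sum_{j\in S}Q_j(v)\ge0$.
\end{lemma}

\begin{proof}
We work on $S$ and assume $\|v\|_2=1$. For $\eta>0$ the matrix
$\one\one^T+\eta(I-vv^T)$ is positive semidefinite, with kernel spanned by $v$. Scale
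it symmetrically to a matrix $A$ with unit diagonal. The kernel of $A$ is spanned by
a vector $v_\eta$, and $A\to\one\one^T$, $v_\eta\to v$ as $\eta\to0$.

We have $I-z\Pi(u)=uF(u)$, where $F$ is a matrix polynomial with $F(1)=I$ and
\[
F(u)=A+uN+O(u^2),\qquad N=B_J-\sum_{p>q}B_pB_q .
\]
The adjugate of $A$ is $\beta v_\eta v_\eta^T$ with $\beta>0$, so that
$\det F(u)=\beta u\,v_\eta^TNv_\eta+O(u^2)$. Since $B_Jv_\eta=B_J^2v_\eta$,
\[
v_\eta^TNv_\eta=\sum_{p\le q}v_\eta^TB_pB_qv_\eta\longrightarrow\sum_{j\in S}Q_j(v)
\qquad(\eta\to0).
\]
If the limit is negative and $\eta$ is small, then $\det F(u)<0$ for small $u>0$.
Hence $\det F$ has a zero in $(0,1)$, and Lemma~\ref{l:product} gives an eigenvalue
greater than $1$.
\end{proof}

We shall use this lemma through the integers
\[
\varepsilon_j(i,k):=\theta_j(i,k)+\theta_j(k,i)-\theta_j(i,i)-\theta_j(k,k).
\]

\begin{corollary}\label{c:fourteen}
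Let the mask be locally stable and let $i,l,k$ be distinct. Each of the conditions
\[
{\rm(I)}\quad\varepsilon_j(i,l)>0,\qquad\qquad
{\rm(II)}\quad\varepsilon_j(i,l)=\varepsilon_j(l,k)=0>\varepsilon_j(i,k)
\]
holds for at most $14$ indices $j$.
\end{corollary}

\begin{proof}
Take $v=e_i-e_l$ for (I) and $v=e_i-2e_l+e_k$ for (II). If $j$ is outside the support
of $v$, then $Q_j(v)=\sum_{h<h'}\varepsilon_j(h,h')v_hv_{h'}$, so the condition gives
$Q_j(v)\le-1$. The positive terms of the $Q_j(v)$ with $j$ in the support add up to
at most $5+4+5=14$. Fifteen indices $j$ would thus contradict Lemma~\ref{l:slow}.
\end{proof}

\section{Unknowns that pass on outdated values}\label{s:hasty}

\begin{definition}
For $i,l,k\ne j$ set
\[
\Delta_j(i,l,k):=\theta_j(i,l)+\theta_j(l,k)-\theta_j(i,k)-\theta_j(l,l).
\]
We say that $j$ is \emph{hasty} for the triple $(i,l,k)$ if $j\notin\{i,l,k\}$ and
$\Delta_j(i,l,k)\ge1$.
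\end{definition}

As \eqref{bridge} below shows, this means that $j$ sends a product to $l$ and, before
it can use the answer of $l$, receives one from $i$ and then sends one to $k$. This
section is devoted to the following result.

\begin{theorem}\label{t:hasty}
There is an absolute constant $C$ such that, for every locally stable mask and every
triple, at most $C$ indices are hasty for that triple.
\end{theorem}

\subsection{The stages seen from one unknown}

We regard stage numbers as points of the circle $\re/d\mathbb Z$. Let $I_{ji}$ be the
closed arc running forward from $t(j,i)$ to $t(i,j)$. It is a single point when $i$
and $j$ are tied.

\begin{lemma}\label{l:arcs}
\begin{itemize}
\item[{\rm(a)}] We have $|\varepsilon_j(i,k)|\le1$, and $\varepsilon_j(i,k)\ge0$ if and
only if $I_{ji}$ meets $I_{jk}$.
\item[{\rm(b)}] Let $S$ be a set of indices with $j\notin S$. Suppose that
$\varepsilon_j\le0$ on $S$, that the relation $\varepsilon_j(\cdot,\cdot)=0$ is
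transitive on $S$, and that $j$ is hasty for $(i,l,k)\in S^3$. Then $i,l,k$ are
distinct, $\varepsilon_j=0$ on $S$, and $j$ is tied to no element of $S$. Moreover,
after adding a suitable multiple of $d$ to each of the six stage numbers,
\begin{equation}\label{hexagon}
t(i,j)<t(j,k)\le t(l,j)<t(j,i)\le t(k,j)<t(j,l)\le t(i,j)+d .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Lift $I_{ji}$ to the interval $[p_i,q_i]$, where $p_i=t(j,i)$ and
$q_i=t(i,j)+d(1-\theta_j(i,i))$. Then $0\le q_i-p_i<d$ and
\[
\nu(i,k):=\lfloor(q_i-p_k)/d\rfloor=\theta_j(i,k)-\theta_j(i,i).
\]
The interval $[p_k,q_k]+md$ meets $[p_i,q_i]$ exactly when
$-\nu(k,i)\le m\le\nu(i,k)$. The number of such $m$ is $1+\varepsilon_j(i,k)$, and it
is $0$, $1$ or $2$. This proves (a).

For (b), note that $\Delta_j(i,i,k)=\Delta_j(i,k,k)=0$ and
$\Delta_j(i,l,i)=\varepsilon_j(i,l)\le0$. So $i,l,k$ are distinct. Put
\[
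[p,q]=[p_i,q_i],\quad [p',q']=[p_l,q_l]+\nu(i,l)d,\quad
[p'',q'']=[p_k,q_k]+(\nu(i,l)+\nu(l,k))d .
\]
Since $\nu(i,l)+\nu(l,k)-\nu(i,k)=\Delta_j(i,l,k)\ge1$, we get
\begin{equation}\label{bridge}
p'\le q<p''\le q' .
\end{equation}
Thus $[p',q']$ meets the other two intervals, so
$\varepsilon_j(i,l)=\varepsilon_j(l,k)=0$, and $\varepsilon_j(i,k)=0$ by transitivity.
Each of the three intervals therefore meets exactly one translate of each of the
others. With \eqref{bridge} this gives $q'<p+d\le q''<p'+d$, and \eqref{hexagon}
follows.

By \eqref{hexagon}, the arcs $I_{ji},I_{jl},I_{jk}$ cover the circle and have no
common point. Every $I_{jh}$ with $h\in S$ meets one of them, so transitivity gives
$\varepsilon_j=0$ on $S$. Hence $I_{jh}$ meets all three and cannot be a single
point.
\end{proof}

\subsection{Homogeneous sets of hasty unknowns}

We begin the proof of Theorem~\ref{t:hasty}. Fix a locally stable mask and a triple
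$(g_1,g_2,g_3)$, whose members we call \emph{probes}. Suppose that more than $C$
indices are hasty for it.

Ramsey's theorem \cite{Ra} says that, if the $h$-subsets of a large enough set are
coloured with a fixed number of colours, some subset of prescribed size has all its
$h$-subsets of one colour. For $h=1,\dots,4$ we colour an $h$-set of hasty indices,
listed increasingly, by the outcomes of all comparisons between stage numbers on
this set and the probes. The number of colours is bounded independently of $n$ and
$d$. So, if $C$ is a large enough absolute constant, there is a set $R$ of $100$
hasty indices which is \emph{homogeneous}: comparisons involving probes and at most
four elements of $R$ depend only on the relative order of those elements. We show
that such a set cannot exist.

Conditions (I) and (II) of Corollary~\ref{c:fourteen} fail whenever $j\in R$ and the
other indices lie in $R\cup\{g_1,g_2,g_3\}$. Otherwise we could move those other
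indices that lie in $R$ to positions among $25,50,75$ of $R$, keeping their order,
and the condition would hold for at least $24$ indices $j$. Hence
Lemma~\ref{l:arcs}(b) applies to every $j\in R$. The probes are distinct, $j$ is tied
neither to a probe nor to an element of $R$, and $\varepsilon_j$ vanishes on these
indices.

For any index $j$ put
\[
s_j(i,k):=\theta_j(i,k)-\tfrac12\theta_j(i,i)-\tfrac12\theta_j(k,k),
\]
so that $s_j(i,k)+s_j(k,i)=\varepsilon_j(i,k)$.

\emph{The elements of $R$.} Seen from $j\in R$ there are five \emph{classes} of
indices: the smaller elements of $R$, denoted by $-$, the larger ones, denoted by
$+$, and the three probes. The number $\theta_j(i,k)$ depends only on the classes of
$i$ and $k$. For different classes this is homogeneity. Within one class
$\theta_j(i,i)=\theta_j(k,k)$, and $\varepsilon_j(i,k)=0$ forces $\theta_j(i,k)$ to have
the same value. So $s_j$ defines a skew-symmetric function $s$ of two classes, with
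$|s|\le\frac12$, and
\[
\Delta_j(i,l,k)=s_j(i,l)+s_j(l,k)+s_j(k,i)\in\{-1,0,1\}.
\]
By \eqref{untied} we have $s(-,+)=\pm\frac12$. Reversing the order of $R$ if
necessary, we assume that $s(-,+)=-\frac12$. Define
\[
\sigma(\alpha,\beta):=s(\alpha,\beta)+s(\beta,-)-s(\alpha,-)\in\{-1,0,1\}.
\]
This function is skew-symmetric, vanishes when one argument is $-$, and has the same
cyclic sums as $s$. In particular,
\begin{equation}\label{cocycle}
\sigma(g_1,g_2)+\sigma(g_2,g_3)+\sigma(g_3,g_1)=1 .
\end{equation}

\emph{The probes.} For a probe $g$ and $j,j'\in R$, the number
$s_g(j,j')=\theta_g(j,j')-\theta_g(j,j)$ depends only on the relative order of $j$
and $j'$. It is nonnegative throughout or nonpositive throughout. Write
$\varepsilon_g$ for the common value of $\varepsilon_g(j,j')$, $j\ne j'$. Then
$\varepsilon_g=0$ implies $s_g=0$, and $\varepsilon_g=-1$ implies $s_g\le0$. If
$\varepsilon_g=1$, then $\theta_g(j,j)=0$ and
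\begin{equation}\label{stair}
t(j,g)<t(g,j)\le t(j',g)\qquad\text{whenever } j\prec j',
\end{equation}
where $\prec$ is either the order of $R$ or its reverse.

\begin{lemma}\label{l:lag}
Let $\gamma$ be a closed walk in $R\cup\{g_1,g_2,g_3\}$ with no two consecutive
probes. Suppose that it makes $\ell_-$ decreasing steps within $R$ and $\ell_0$
visits to probes. Then
\begin{equation}\label{lag}
w(\gamma)=\ell_-+\ell_0+\sum_{\text{visits to }R}\sigma
+\sum_{\text{visits to probes }g}s_g ,
\end{equation}
where $\sigma$ and $s_g$ are evaluated at the predecessor and the successor of the
visit.
\end{lemma}

\begin{proof}
All steps of $\gamma$ are untied. By \eqref{untied}, $w(\gamma)$ is $|\gamma|/2$ plus
the sum of the terms $s_j$ over all visits. At the visits to $R$ substitute
$s(\alpha,\beta)=\sigma(\alpha,\beta)+s(\alpha,-)-s(\beta,-)$. The last two terms
contribute $-\frac12$ for each increasing step within $R$, $+\frac12$ for each
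decreasing step, and $0$ for each passage through a probe. Adding $|\gamma|/2$ gives
$\ell_-+\ell_0$.
\end{proof}

\subsection{Three divergent configurations}

Take a set $Y\subset R$ of $r\le38$ elements and one or two probes. On these indices
let $A$ be the Gram matrix obtained by assigning $e_1,e_2\in\re^2$ to the probes and
$(e_1+e_2)/\sqrt2$ to every element of $Y$. A step within $Y$ then has weight $-1$, a
passage from $Y$ to $Y$ through a probe has weight $\frac12$, and a step between
probes has weight $0$.

For $j\in Y$, the row $(j,k)$ of $K_1$ depends only on the class of $k$, and at most
four classes occur. Each probe gives at most $r$ nonzero rows. Local stability and
Lemma~\ref{l:walks} therefore imply
\begin{equation}\label{six}
|\tr\cB|\le6r .
\end{equation}
We contradict \eqref{six} by computing the trace from \eqref{trace} and \eqref{lag}.
The closed walks of lag $1$ within $Y$ run increasingly through a subset of $Y$, so
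their total weight is
\begin{equation}\label{inner}
\sum_{h\ge2}\binom rh(-1)^h=r-1 .
\end{equation}

\medskip\noindent\textbf{Case 1: $\sigma(g,+)\ne0$ for some probe $g$.}
Let $j$ be neither the first nor the last element of $R$. Then $j$ is hasty for
$(g,l,k)$ either for all $k<j<l$ in $R$ or for all $l<j<k$ in $R$, according to the
sign of $\sigma(g,+)$. By \eqref{hexagon}, $t(l,j)$ and $t(j,k)$ lie in $I_{gj}$,
while $t(k,j)$ and $t(j,l)$ lie in $I_{jg}$. So for two such elements $j,j'$, one of
the numbers $t(j,j')$, $t(j',j)$ lies in $I_{gj}\cap I_{gj'}$ and the other lies in
$I_{jg}\cap I_{j'g}$. The first fact gives $\varepsilon_g\ge0$. The second is
incompatible with \eqref{stair} when an element of $R$ lies between $j$ and $j'$.
Thus $\varepsilon_g=0$ and $s_g=0$. The walk $(g,j,j')$ with $j<j'$ has lag
$1+\sigma(g,+)\ge1$, so $\sigma(g,+)=1$.

We use the single probe $g$. Since $s_g=0$, the lag is additive over the excursions
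from $g$, and a walk of lag $1$ visits $g$ at most once. The walks $(g,j)$ have lag
$1$. For $h\ge2$ the walk $(g,j_1,\dots,j_h)$ has lag
\[
1+\ell_-+[j_1<j_2]-[j_{h-1}>j_h],
\]
which equals $1$ exactly when $h=2$ and $j_1>j_2$. Hence
\[
\tr\cB=r-1+\frac r2-\frac{r(r-1)}4 .
\]
For $r=38$ this is $-295.5$, whereas $6r=228$.

\medskip
From now on $\sigma(g,+)=0$ for all probes. By \eqref{cocycle} there are probes $f,g$
with $\sigma(f,g)=1$, and we use these two. The first sum in \eqref{lag} is now the
number of segments $f,j,g$ of the walk minus the number of segments $g,j,f$.

\medskip\noindent\textbf{Case 2: $\varepsilon_f\le0$ and $\varepsilon_g\le0$.}
For $j_1<j_2$ the walk $(f,j_1,j_2,g,j_3)$ has lag
$1+s_g(j_2,j_3)+s_f(j_3,j_1)\ge1$. Since $s_f,s_g\le0$, the choices $j_3>j_2$ and
$j_3<j_1$ show that $s_f=s_g=0$.

By \eqref{lag}, the lag is now at least the number of visits to either probe. A walk
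of lag $1$ through only one probe consists of that probe and an increasing sequence.
For each probe such walks have total weight
$\frac12\sum_{h\ge1}\binom rh(-1)^{h-1}=\frac12$. The walks of lag $1$ through both
probes are $(f,j_1,\dots,j_h,g,j_0)$ with $j_1<\dots<j_h$, $h\ge2$ and $j_0$
arbitrary. By \eqref{inner} their total weight is $-r(r-1)/4$. Hence
\[
\tr\cB=r-\frac{r(r-1)}4,
\]
which is $-313.5$ for $r=38$. This again contradicts \eqref{six}.

\medskip\noindent\textbf{Case 3: $\varepsilon_f=1$ or $\varepsilon_g=1$.}
Replacing $t(i,k)$ by $d+1-t(k,i)$ transposes every $\theta_j$. This amounts to
reversing all closed walks, so it preserves \eqref{trace} for symmetric $A$. It
leaves the numbers $\varepsilon_j$ unchanged, reverses the chosen order of $R$ and
exchanges the roles of $f$ and $g$. We may therefore assume that $\varepsilon_f=1$.

We first determine $s_f$ and $s_g$. Every $j\in R$ is hasty for $(f,g,k)$, for all
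$k\in R\setminus\{j\}$. Since $t(j,f)<t(f,j)$, relation \eqref{hexagon} gives, with
no multiples of $d$ added,
\begin{equation}\label{inside}
t(j,f)\le t(k,j)<t(j,g)\le t(f,j).
\end{equation}
By \eqref{stair} for $f$ and \eqref{inside}, a walk $(j,j',j'')$ with
$j\prec j'\prec j''$ has lag $1$. So, by \eqref{lag}, $\prec$ is the order of $R$. For
$k<j$ we then have $t(j,k)<t(f,k)\le t(j,f)$, and \eqref{hexagon} gives
$t(j,k)\le t(g,j)<t(j,f)$. In particular $\theta_g(j,j)=1$. For $i<l<k<j$ in $R$ we
obtain
\[
t(i,g)\le t(f,i)\le t(l,f)<t(k,f)\le t(j,k)\le t(g,j),
\]
that is, $\theta_g(i,j)=0$. Homogeneity and $|\varepsilon_g|\le1$ now give
\[
s_f(j,j')=[j'<j],\qquad s_g(j,j')=-[j<j'].
\]

Identify $Y$ in increasing order with $\mathbb Z/r\mathbb Z$. A closed walk of nonzero
weight is a cyclic sequence of \emph{links} from $j\in Y$ to $j'\in Y$, each of which
is direct, passes through $f$, or passes through $g$. Let the \emph{advance} of a
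link be the representative of $j'-j$ in $\{1,\dots,r-1\}$, $\{0,\dots,r-1\}$ or
$\{1,\dots,r\}$, respectively. If the total advance is $qr$, then \eqref{lag} becomes
\[
w(\gamma)=q+\#\{f\text{-links not preceded by a $g$-link}\}
+\#\{f\text{-links followed by a $g$-link}\}.
\]
The walks of lag $1$ with $q=0$ are the $r$ walks $(f,j)$, of total weight $r/2$.
Those with $q=1$ are the cyclic sequences, of total advance $r$, of blocks of three
kinds: a direct link; a $g$-link; a $g$-link followed by an $f$-link and a direct
link. With $\xi$ marking the advance, the weights of the blocks have the generating
function
\[
\Psi(\xi)=-\frac{\xi}{1-\xi}+\frac{\xi}{2(1-\xi)}-\frac{\xi^2}{4(1-\xi)^3},
\qquad
1-\Psi(\xi)=\frac{1-\frac52\xi+\frac94\xi^2-\frac12\xi^3}{(1-\xi)^3}.
\]
Choosing a starting point in $Y$ and a sequence of $m$ blocks counts each such walk
$m$ times. Their total weight is therefore $r$ times the coefficient of $\xi^r$ in
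$\sum_m\Psi^m/m=-\log(1-\Psi)$, except that we must discard the term $-r$ which comes
from a single direct link of advance $r$. Thus
\[
\tr\cB=\lambda_1^r+\lambda_2^r+\lambda_3^r-3+\frac{3r}2,
\]
where the $\lambda_h$ are the roots of
$\lambda^3-\frac52\lambda^2+\frac94\lambda-\frac12$.

This cubic changes sign on $(0.3,1/3)$. The other two roots have product greater
than $3/2$ and sum in $(2,2.2)$. They are therefore $\varrho e^{\pm\mathrm i\varphi}$
with $\varrho^2>3/2$ and $\sin\varphi>0.43$. Since
$|\cos37\varphi|+|\cos38\varphi|\ge\sin\varphi$, one of the values $r=37,38$ satisfies
$2\varrho^r|\cos r\varphi|>0.43\,(3/2)^{18}>600$. For this $r$ we get
$|\tr\cB|>500$, contrary to \eqref{six}.

The three cases are exhaustive, and Theorem~\ref{t:hasty} is proved.\qed

\section{The case of positive definite matrices}\label{s:spd}

\subsection{Small depth forces many hasty unknowns}

Let $P=\lceil\dep(\cM)\rceil$. We first schedule the products with period $P$, as in
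\cite{Re}. Consider the digraph on ordered pairs with an arc of length
$1-P\theta_j(i,k)$ from $(i,j)$ to $(j,k)$. It has no cycle of positive length. The
greatest length $\tau(i,j)$ of a path ending at $(i,j)$ is thus a finite integer, and
\begin{equation}\label{schedule}
\tau(j,k)+P\theta_j(i,k)>\tau(i,j)\qquad(i,k\ne j).
\end{equation}

\begin{definition}
Let $i$ and $j$ be distinct and untied. We say that $j$ \emph{waits for} $i$ at time
$h\in\mathbb Z$ if, for some integer $m$,
\begin{equation}\label{wait}
\tau(j,i)+mP\le h<\tau(i,j)+\bigl(m+1-\theta_j(i,i)\bigr)P .
\end{equation}
\end{definition}

By \eqref{untied} and \eqref{schedule},
$\tau(j,i)<\tau(i,j)+P\theta_i(j,j)<\tau(j,i)+P$. Hence, at every time, exactly one
member of an untied pair waits for the other. Periodic orientations of this kind are
familiar from scheduling by edge reversal \cite{BG}.

\begin{lemma}\label{l:round}
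Suppose that $j$ waits for $i_h$ at time $h$, for $h=0,\dots,P-1$, and put
$i_P=i_0$. Then $j$ is hasty for $(i_0,i_h,i_{h+1})$ for some $h\in\{0,\dots,P-1\}$.
\end{lemma}

\begin{proof}
Let $m_h$ be the integer in \eqref{wait} for $i_h$. The relation also holds at time
$P$, with $m_P=m_0+1$. By \eqref{schedule} and \eqref{wait},
\[
P\theta_j(i_h,i_{h+1})>\tau(i_h,j)-\tau(j,i_{h+1})
\ge P\bigl(m_{h+1}-m_h-1+\theta_j(i_h,i_h)\bigr).
\]
So $\theta_j(i_h,i_{h+1})-\theta_j(i_h,i_h)\ge m_{h+1}-m_h$. The differences
$\theta_j(i_0,i_h)-\theta_j(i_0,i_{h+1})$ have sum zero, and therefore
$\sum_{h=0}^{P-1}\Delta_j(i_0,i_h,i_{h+1})\ge m_P-m_0=1$.
\end{proof}

We need the indices $i_h$ to serve many $j$ at once. The next lemma is the case of
independence number two of a fractional domination bound of Harutyunyan, Le, Newman
and Thomass\'e \cite{HLNT}. We include a short proof.

\begin{lemma}\label{l:dominate}
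Let the mask be locally stable, and let $N_h(j)$ be the set of indices for which $j$
waits at time $h$. For every $h$ there is a probability measure $\mu_h$ on
$\{1,\dots,n\}$ such that $\mu_h(N_h(j)\cup\{j\})\ge1/4$ for all $j$.
\end{lemma}

\begin{proof}
Let $\pi$ be a probability vector. The Motzkin-Straus theorem \cite{MS} says that the
sum of $\pi_i\pi_j$ over the edges of a triangle-free graph is at most $1/4$. By
Lemma~\ref{l:ties} it applies to the tied pairs. Hence
\[
\sum_j\pi_j\,\pi(N_h(j)\cup\{j\})=\sum_j\pi_j^2+\sum_{\{i,j\}\text{ untied}}\pi_i\pi_j
\ge\frac12-\sum_{\{i,j\}\text{ tied}}\pi_i\pi_j\ge\frac14 .
\]
Thus $\min_\pi\max_\mu\sum_j\pi_j\,\mu(N_h(j)\cup\{j\})\ge1/4$, and the minimax theorem
gives $\mu_h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(a)]
First let the mask be locally stable. Call $j$ \emph{light} if $\mu_h(\{j\})\le1/8$
for $h=0,\dots,P-1$. At least $n-7P$ indices are light, and they satisfy
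$\mu_h(N_h(j))\ge1/8$ for these $h$.

Draw $i_0,\dots,i_{P-1}$ independently, with $i_h$ distributed according to $\mu_h$,
and put $i_P=i_0$. Let $E_{j,h}$ be the event that $j$ is hasty for
$(i_0,i_h,i_{h+1})$. Let $F_j$ be the event that $i_h\in N_h(j)$ for all $h<P$. The
event $E_{j,h}$ depends on at most three of the independent draws. For light $j$,
Lemma~\ref{l:round} therefore gives
\[
1\le\sum_{h<P}\Pr(E_{j,h}\mid F_j)\le8^3\sum_{h<P}\Pr(E_{j,h}).
\]
On the other hand, $\sum_j\Pr(E_{j,h})\le C$ for each $h$, by Theorem~\ref{t:hasty}.
Summing over the light indices gives $n-7P\le512\,CP$. Since $P\le2\dep(\cM)$, every
locally stable mask satisfies
\[
\dep(\cM)\ge c_0n,\qquad c_0:=\frac1{14+1024\,C}.
\]

So a mask with $\dep(\cM)<c_0n$ has $\rho(\cB)>1$ for a positive semidefinite $A$ that
agrees with $I$ outside a set $S$ of at most $40$ indices. The inequality persists
for the SPD matrix $(1-\eta)A+\eta I$ if $\eta>0$ is small. By
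Remark~\ref{r:restrict}, the spectral radius depends on the mask only through the
array $(\theta_j(i,k))_{i,j,k\in S}$, and there are finitely many such arrays. For
each array that admits an SPD matrix with $\rho(\cB)>1$, choose one. These matrices
form $\mathcal F$, and $1+\delta$ is the least of the corresponding spectral radii.
\end{proof}

\subsection{A matching construction and sparse matrices}

We say that $A$ has \emph{pattern} $G$, where $G$ is a graph on $\{1,\dots,n\}$, if
its nonzero off-diagonal entries lie on edges of $G$. Let $\omega(G)$ and $\chi(G)$ be
the clique number and the chromatic number. Taking $G$ complete in the next
statement proves Theorem~\ref{t:main}(b).

\begin{proposition}\label{p:upper}
There is a mask with $\lceil\chi(G)/2\rceil$ stages that converges for every SPD
matrix with pattern $G$.
\end{proposition}

\begin{proof}
Group the colour classes two by two, possibly leaving one alone. Let $E_p$ be the
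coordinate projection onto the $p$-th group, and let $M_p$ select its rows, so that
$B_p=E_pB_J$. This is a method of the type in \cite{AMKS} (see also
\cite[Section~5]{NTZ}). From \eqref{scheme}, consecutive computed vectors are related
by $x_{p+1}=x_p+E_p(b-Ax_p)$, where $x_{d+1}$ is the vector $x_1$ of the next
iteration.

Such a step decreases the squared $A$-norm of the error by $y^T(2I-A_p)y$, where
$A_p$ is the diagonal block of the group and $y$ is the residual on the group. The
matrix $2I-A_p$ arises from $A_p$ by changing the signs of the rows and columns of
one colour class, so it is positive definite. A whole iteration thus strictly
decreases the $A$-norm of every nonzero error, which proves convergence.
\end{proof}

\begin{corollary}
Let $G$ have at least one edge. The least number $d(G)$ of stages of a mask that
converges for all SPD matrices with pattern $G$ satisfies
\[
c_0\,\omega(G)\le d(G)\le\lceil\chi(G)/2\rceil .
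\]
\end{corollary}

\begin{proof}
Use Proposition~\ref{p:upper}, and apply Theorem~\ref{t:main}(a) to the restriction of
the mask to a largest clique.
\end{proof}

If $\omega(G)=\chi(G)$, as for band matrices and all chordal patterns, multicolour
Gauss-Seidel therefore has the least possible number of stages among such masks, up
to an absolute factor.

\section{The case of nonpositive Jacobi iteration matrices}\label{s:nonpos}

The constant $c_0$ is too small to matter at practical sizes, so we add an explicit
estimate. It also bears on the experiments in \cite[Section~8]{NTZ} with $B_J\le O$,
where the methods with few stages are the first to diverge as $\rho(B_J)$ grows.

\begin{proposition}
Let $H\ge O$ have zero diagonal and $\rho(H)=1$, and let $\Phi>0$. Suppose that a mask
gives $\rho(\cB)\le1$ for $B_J=-\phi H$ and all $\phi\in[0,\Phi]$. Then
$\Phi\le e^2\dep(\cM)^2$. In particular, every unconditionally convergent mask
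satisfies $d\ge\dep(\cM)\ge\sqrt{n-1}/e$.
\end{proposition}

\begin{proof}
Let $\cB(s)$ be the iteration matrix for $B_J=sH$. By Lemma~\ref{l:walks},
$\tr\cB(s)^m$ is a sum of weights of closed walks of lag $m$. It is thus a polynomial
in $s$ of degree at most $m\dep(\cM)$, and its modulus is at most $dn$ on $[-\Phi,0]$.

Chebyshev's inequality says that a real polynomial of degree at most $\ell$ with
modulus at most $1$ on $[-1,1]$ has modulus at most
$\cosh(\ell\operatorname{arcosh}y)$ at $y>1$. Since
$\operatorname{arcosh}(1+2s/\Phi)\le2\sqrt{s/\Phi}$, we obtain for $s>0$
\[
\rho(\cB(s))=\limsup_{m\to\infty}|\tr\cB(s)^m|^{1/m}
\le\exp\bigl(2\dep(\cM)\sqrt{s/\Phi}\bigr).
\]
It is proved in \cite[Section~3.3]{NTZ} that $\rho(\cB)\ge\rho(B_J)$ if $B_J\ge O$ and
$\rho(B_J)\ge1$. Taking $s=e^2$ gives the first claim. For the second, let
$H=(\one\one^T-I)/(n-1)$. Then $I+\phi H$ is SPD for $0\le\phi<n-1$.
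\end{proof}

\section{Conclusions}\label{s:concl}

We have determined, up to an absolute factor, the least number of stages with which
a method of the class \eqref{scheme} can converge for all SPD matrices of order $n$.
It is linear in $n$, as for Gauss-Seidel, and the same holds for the depth. The
freedom to assign single entries to stages therefore gains at most a constant factor
over ordering whole rows.

The proof does not give the best constant. We do not know whether
$\lceil n/2\rceil$ stages are necessary, nor whether $d(G)$ is comparable with
$\chi(G)$ for graphs with small cliques.

It would also be useful to know how the least number of stages decreases when a
damping parameter is allowed, or when the mask may depend on the entries of $A$.
Neither situation is covered by Theorem~\ref{t:main}.

\end{document}
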